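\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Range}{\operatorname{Range}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\Db}{D_{\mathrm{blk}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[Variance-reduced Kaczmarz with stepsize sweeps]{Variance-reduced Kaczmarz with stepsize sweeps: least squares at a cost logarithmic in the row weights}
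\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The rows of a consistent linear system can be normalized before a Kaczmarz method is applied. For an inconsistent system this changes the least-squares solution, and the known rates of row-action methods can deteriorate polynomially with the ratio $\rho$ of the largest to the smallest row norm. We show that a factor $\log\rho$ suffices. Let $D$ be the diagonal matrix of row norms of $A\in\R^{m\times n}$ and let $\chi=\max\{1,\|A^\dagger D\|_2\}$, a number that stays bounded under all reweightings of the rows. A residual-tracking Kaczmarz method, whose stepsize is swept geometrically up and down, computes $A^\dagger b$ to relative accuracy $\varepsilon$ in the energy norm with $O(m\chi\log(2\rho)\log(2m\chi/\varepsilon))$ row updates and $O(m+n)$ storage. The analysis covers rank-deficient matrices, blocks of rows and arbitrary sampling. It also yields a matrix-free solver for weighted least squares whose cost at fixed accuracy is optimal when the weights are widely spread. Finally, we prove a lower bound for all randomized algorithms that use exact regularized block solves. It shows that the product of the two logarithms is necessary in that model, and at high accuracy it matches the block version of our method up to a factor $\log\chi$.
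\end{abstract}

\maketitle

\section{Introduction}

Our aim is to compute the minimum-norm least-squares solution $x^*=A^\dagger b$ of
\begin{equation}\label{eq:main}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
by a method that reads a few rows at a time and stores $O(m+n)$ numbers. The rows $a_1,\dots,a_m$ are nonzero, and nothing is assumed about rank or consistency. For $\varepsilon\in(0,1)$, we call a random vector $x\in\Range(A^\top)$ \emph{$\varepsilon$-accurate} if
\[
\E\|A(x-x^*)\|^2\le\varepsilon\|Ax^*\|^2 .
\]
We separate the lengths of the rows from their directions by writing
\begin{equation}\label{eq:DB}
A=DB,\qquad D=\diag(\|a_1\|,\dots,\|a_m\|),\qquad \rho=\frac{\max_i\|a_i\|}{\min_i\|a_i\|}.
\end{equation}

A step of the randomized Kaczmarz (RK) method \cite{SV} projects onto a hyperplane, and the hyperplane does not depend on $D$. On a consistent system, RK with uniform sampling reduces the error by a constant factor every $m/\smin^2(B)$ steps, and its accelerated form does so every $m/\smin(B)$ steps \cite{LW}. Neither rate involves $\rho$.

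On an inconsistent system RK stalls at a positive distance from $x^*$ \cite{Needell}. Moreover, $D$ can no longer be discarded, because it determines how conflicting equations are weighed against each other \cite{NSW}. Xie, Qi and Han \cite{XQH} recently removed the stalling with a table that tracks the optimal residual. Under row-norm sampling, their variance-reduced method VRRK-AS has the convergence factor $1-c\,\smin^2(A)/\|A\|_F^2$, where $c\le1/(2\rho^2)$. The row norms enter twice, through $c$ and through the condition number of $A$ itself. The second dependence is shared by the standard bounds for extended Kaczmarz, accelerated variance reduction and Krylov methods. It is severe in interior-point methods and electrical networks, where the weights span many orders of magnitude \cite{BV}.

We therefore ask whether a row-action method can converge to $A^\dagger b$ and still be nearly indifferent to the row norms.

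\subsection{Our contribution}

The answer is yes. The relevant condition number is
\begin{equation}\label{eq:chi}
\chi_A:=\|A^\dagger D\|,
\end{equation}
which measures how far $x^*$ moves when the hyperplanes are displaced. It equals $1/\smin(B)$ when the rows are linearly independent, and it is always bounded in terms of $B$ alone.

\begin{itemize}
\item[1.] We give a residual-tracking method whose stepsize is repeatedly doubled and then repeatedly halved. With $\chi=\max\{1,\chi_A\}$, it is $\varepsilon$-accurate after
\[
O\bigl(m\chi\,\log(2\rho)\,\log(2m\chi/\varepsilon)\bigr)
\]
row updates (Corollary \ref{cor:main}). Thus $\|A^\dagger D\|$ replaces the product $\|A^\dagger\|\,\|D\|$ of the usual accelerated bound. For random row directions and geometrically graded row norms, the dependence on $\rho$ of the cost per digit drops from about $\sqrt\rho$ to $\log^3\rho$ (Example \ref{ex:random}).

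\item[2.] We prove the result for arbitrary partitions into blocks and arbitrary samplings (Theorem \ref{thm:main}). In particular, a weighted least-squares problem with matrix $B$ can be solved with $O(K\log(2K\rho)\log(2/\varepsilon))$ products with $B$ and $B^\top$, where $K=\|B\|\,\|A^\dagger D\|$ is bounded independently of the weights. For fixed small $\varepsilon$ and $\rho\ge K^2$ this is optimal (Section \ref{sec:matvec}).

\item[3.] We show that every randomized algorithm that accesses $M$ blocks through gradients and proximal maps needs
\[
\Omega\Bigl(M\chi\,\frac{\log\kappa}{\log\chi}\,\log\frac1\varepsilon\Bigr)
\]
queries, where $\chi$ and $\kappa$ bound the block analogues of $\|A^\dagger D\|$ and $\|A^\dagger\|\,\|D\|$ (Theorem \ref{thm:lower}). For small $\varepsilon$, our method attains this bound up to the factor $\log\chi$.
\end{itemize}
All statements are in exact arithmetic.

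\subsection{Related work}

\subsubsection{Kaczmarz methods for inconsistent systems}
The extended Kaczmarz method \cite{ZF} uses rows and columns and converges at a rate governed by $\|A\|_F^2/\smin^2(A)$. Tail averaging \cite{EGW} uses rows only and converges at the Monte Carlo rate. Block projections are insensitive to the scaling and conditioning of the blocks, but their averaged iterates converge to a reweighted solution. Goldshlager, Hu and Lin \cite{GHL} show that the resulting bias can be arbitrarily large, and they control it by regularization. Our block method has no bias, and the conditioning of the blocks enters its cost only through $\chi$ and a logarithm.

\subsubsection{Accelerated variance reduction}
Up to logarithmic factors and an additive term $m$, the numbers of row operations guaranteed for LSQR \cite{PS}, for accelerated methods with importance sampling \cite{AQRY,AKK}, and for acceleration with leverage scores \cite{AKK} are, respectively,
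\begin{equation}\label{eq:known}
\frac{m\|A\|}{\smin(A)},\qquad \frac{\sum_i\|a_i\|}{\smin(A)},\qquad \frac{\sqrt n\,\|A\|_F}{\smin(A)} .
\end{equation}
The second is at most the bound $\sqrt m\,\|A\|_F/\smin(A)$ of Katyusha \cite{Katyusha}. Theorem \ref{thm:main} recovers the first two. The third can be smaller than ours for very tall matrices with rows of comparable length.

Our inner iteration is a known type of method. It is a primal--dual step with random extrapolation, in the style of Point-SAGA \cite{Defazio}, SPDHG \cite{CERS}, PURE-CD \cite{AFC} and RandProx \cite{CR}, and Lemma \ref{lem:inner} follows their analyses. Each run of inner steps approximates one step of Rockafellar's proximal method of multipliers \cite{Rock}. What is new is the sweep across scales and its analysis in terms of \eqref{eq:chi}.

\subsubsection{Weighted least squares and multiscale iterations}
The boundedness of $\|A^\dagger D\|$ over all weights goes back to Dikin, Stewart \cite{Stewart} and Todd \cite{Todd}; see \cite{Forsgren}. Direct methods with weight-independent accuracy are known \cite{HV}, but they store a factorization. The closest iterative work is that of Bobrovnikova and Vavasis \cite{BV}. They apply MINRES to an enlarged system whose size grows with the number of weight layers, and they analyze its attainable accuracy. Kelner et al.\ \cite{KMS} use several stepsizes for objectives with separated scales, at a cost that multiplies across the scales. In our method the costs of the scales add. We know of no earlier iteration bound for a method with $O(m+n)$ storage that is linear in $\chi_A$ and logarithmic in $\rho$.

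Geometric parameter cycles come from the alternating direction method of Peaceman and Rachford \cite{PR}, whose classical analysis assumes commuting operators. The role of \eqref{eq:chi} in our proof resembles that of the regularity assumption in multigrid theory \cite{BH}.

\subsubsection{Lower bounds}
Bounds of order $M\kappa\log(1/\varepsilon)$, in our notation, are known for finite sums with proximal oracles \cite{WS}, and there is an analogue for distributed quadratics \cite{AS}. They do not distinguish $\chi$ from $\kappa$. The product $\log\kappa\,\log(1/\varepsilon)$ is familiar from Zolotarev's rational approximation problem \cite{BT}. Theorem \ref{thm:lower} combines the two effects. Its passage to randomized algorithms adapts the reduction to block Krylov methods of Chewi et al.\ \cite{Chewi}.

\subsection{Organization}
Section \ref{sec:prelim} fixes the sampling model and studies $\chi_A$. The method and its convergence theorem are in Section \ref{sec:method}, and the lower bounds are in Section \ref{sec:lower}. Section \ref{sec:conclusion} lists what remains open. Proofs are given in the appendix.

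\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\smin$ for the least nonzero singular value, and $[M]=\{1,\dots,M\}$. For positive semidefinite $W$ we put $\|h\|_W^2=h^\top Wh$. The optimal residual is $r^*=Ax^*-b$, so that $A^\top r^*=0$.

The rows of $A$ are partitioned into blocks $A_1,\dots,A_M$. For $h\in\R^m$, the vector $h_j$ is the part of $h$ that belongs to block $j$. The main case is $M=m$, with one row per block.

\subsection{Arbitrary sampling}\label{sec:sampling}
Each iteration draws an independent copy of a random set $\cI\subseteq[M]$. Put $p_j=\mathbb P(j\in\cI)$ and $q_{ij}=\mathbb P(i,j\in\cI)$, and assume $p_{\min}:=\min_jp_j>0$. A positive semidefinite block-diagonal matrix $W=\diag(W_1,\dots,W_M)$ is \emph{admissible} if
\begin{equation}\label{eq:eso}
\E\Bigl\|\sum_{j\in\cI}p_j^{-1}A_j^\top h_j\Bigr\|^2\le\sum_{j=1}^Mp_j\|h_j\|_{W_j}^2\qquad\text{for all }h\in\R^m .
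\end{equation}
This is an expected separable overapproximation in the sense of \cite{QR}. By Jensen's inequality it implies $\|A\|^2\le\|W\|$. We use two examples.
\begin{itemize}
\item[(1)] For every sampling, $W_j=p_j^{-3}(\sum_iq_{ij})A_jA_j^\top$ is admissible, by the Cauchy--Schwarz inequality. If one block is drawn at a time, this is $W_j=p_j^{-2}A_jA_j^\top$. For one uniformly random row it is $W=m^2D^2$.
\item[(2)] If $\cI=[M]$ always, and $A=DB$ with any positive diagonal $D$, then $W=\|B\|^2D^2$ is admissible.
\end{itemize}

\subsection{Inconsistency prevents row scaling}
For $A=(1,\rho)^\top$ and $b=(0,\rho)^\top$ we have $x^*=\rho^2/(1+\rho^2)$, whereas the normalized system has the least-squares solution $1/2$. In general $x^*=(A^\dagger D)(D^{-1}b)$, and $D^{-1}b$ lists the signed distances of the hyperplanes from the origin. The map $A^\dagger D$ depends on the weights, but its norm is well controlled.

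\begin{prop}\label{prop:chi}
Let $A=DB$ with $D=\diag(d_1,\dots,d_m)$, $d_1\ge\dots\ge d_m>0$, and $\rho=d_1/d_m$. Write $B_J$ for the submatrix of $B$ with rows in $J$.
\begin{itemize}
\item[(i)] We have $1/\smin(B)\le\|A^\dagger D\|\le\|A^\dagger\|\,\|D\|\le\rho\,\|A^\dagger D\|$. The first inequality is an equality if $A$ has full row rank or $\rho=1$.
\item[(ii)] \textup{(Dikin, Stewart, Todd)} We have $\|A^\dagger D\|\le\max_J\|B_J^\dagger\|$, where $J$ ranges over the sets of rows that form a basis of the row space.
\item[(iii)] Let $k<n\le l\le m$, and suppose that $B_{[k]}$ has rank $k$ and $B_{[l]}$ has rank $n$. Then
\[
\|A^\dagger D\|\le\lambda+\frac{1+\lambda\|B\|}{\smin(B_{[k]})},\qquad\text{where }\ \lambda=\frac{d_{k+1}}{d_l\,\smin(B_{[l]})}.
\]
\end{itemize}
\end{prop}

The bound in (iii) involves only the spread of the weights near position $n$. This can make $\chi_A$ exponentially smaller than the condition number of $A$.

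\begin{example}\label{ex:random}
Let $m=2n$, let the rows of $B$ be independent and uniform on the unit sphere, and let $d_i=\rho^{-(i-1)/(m-1)}$ with $\rho\ge e^2$ fixed. Put $\theta=1/\log\rho$, $k=\lfloor(1-\theta)n\rfloor$ and $l=\lceil(1+\theta)n\rceil$. By the standard bounds on extreme singular values of Gaussian matrices \cite{DS}, with probability tending to one as $n\to\infty$,
\[
\smin(B_{[k]})\ge\theta/3,\qquad \smin(B_{[l]})\ge\theta/3,\qquad \|B\|\le3 .
\]
Also $d_{k+1}/d_l\to e$. Hence (iii) gives $\chi_A=O(\log^2\rho)$.

On the other hand, a unit vector orthogonal to the first $n-1$ rows shows that $\smin(A)\le d_n\|B\|=O(\rho^{-1/2})$. Both $\sum_id_i$ and $\sum_id_i^2$ are of order $m/\log\rho$. So all three quantities in \eqref{eq:known} are $\Omega(m\sqrt\rho/\log\rho)$, whereas $m\chi_A\log(2\rho)=O(m\log^3\rho)$.
\end{example}

\section{Variance-reduced RK with stepsize sweeps}\label{sec:method}

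\subsection{From residual tracking to projection}
The ideal method RK$^*$ of \cite{XQH} projects onto the shifted hyperplanes $\langle a_i,x\rangle=b_i+r_i^*$, which all contain $x^*$. As a projection method, it is unaffected by the lengths of the rows. VRRK-AS replaces $r^*$ by a table $r$, but it also replaces the projection by a gradient step.

The following step contains both as limits. Given a stepsize $\alpha$ and a sampled row $i$, set
\begin{equation}\label{eq:basic}
\tilde x=x-\alpha A^\top r,\qquad h_i=\frac{\langle a_i,\tilde x\rangle-b_i-r_i}{1+\alpha\|a_i\|^2/p_i},\qquad x\leftarrow\tilde x-\frac{\alpha}{p_i}h_ia_i,\qquad r_i\leftarrow r_i+h_i .
\end{equation}
If $\alpha\|a_i\|^2\ll p_i$, this is essentially the VRRK-AS step: the table entry is refreshed, and the row barely moves $x$. If $\alpha\|a_i\|^2\gg p_i$, it projects $\tilde x$ onto the hyperplane $\langle a_i,x\rangle=b_i+r_i$, and the table entry barely changes.

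When the row norms vary widely, no single stepsize does both jobs for all rows. We therefore let $\alpha$ visit every scale.

\subsection{The method with arbitrary sampling}
Algorithm \ref{alg} is organized in \emph{stages}, during which $\alpha$ is constant. Each stage adds to \eqref{eq:basic} a weak pull, of strength $1/\tau$, toward the state $(\hat x,\hat r)$ at which the stage began. A \emph{cycle} consists of $2L$ stages, in which the stepsize rises from $\alpha_0$ to $2^L\alpha_0$ and falls again.

\begin{algorithm}[htpb]
\caption{Variance-reduced RK with stepsize sweeps}\label{alg}
\begin{algorithmic}[1]
\Require $A$, $b$, a sampling with admissible $W$, parameters $\tau,\alpha_0>0$, and an integer $L\ge1$.
\State Set $x=0$, $r=-b$ and $g=-A^\top b$.
\For{each cycle}
\For{$k=0,1,\dots,2L-1$}
\State Set $\alpha=2^{\min\{k,\,2L-k\}}\alpha_0$, $\hat x=x$ and $\hat r=r$.
\For{$\lceil5\tau\rceil$ iterations}
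\State Set $\tilde x=x-\alpha g+(\hat x-x)/\tau$ and draw $\cI$.
\State For $j\in\cI$, compute
\[
h_j=\bigl(I+\alpha(p_j+\tau^{-1})W_j\bigr)^{-1}\Bigl(A_j\tilde x-b_j-r_j+\frac\alpha\tau W_j(\hat r_j-r_j)\Bigr).
\]
\State Update
\[
x\leftarrow\tilde x-\alpha\sum_{j\in\cI}p_j^{-1}A_j^\top h_j,\qquad g\leftarrow g+\sum_{j\in\cI}A_j^\top h_j,\qquad r_j\leftarrow r_j+h_j\quad(j\in\cI).
\]
\EndFor
\EndFor
\EndFor
\Ensure The vector $x$ at the end of the last cycle.
\end{algorithmic}
\end{algorithm}

The algorithm maintains $g=A^\top r$ and $x\in\Range(A^\top)$. With one row per block, an iteration costs $O((1+|\cI|)n)$ operations and the storage is $O(m+n)$. Define
\begin{equation}\label{eq:K}
K=\max\bigl\{p_{\min}^{-1},\ \|A^\dagger W^{1/2}\|\bigr\},\qquad K_0=\|A^\dagger\|\,\|W^{1/2}\| .
\end{equation}

\begin{theorem}\label{thm:main}
Consider any system \eqref{eq:main}, any partition into blocks, and any sampling with an admissible matrix $W$. Suppose that
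\begin{equation}\label{eq:params}
\tau\ge8K,\qquad \alpha_0\le\frac{\tau}{\|W\|},\qquad 2^L\alpha_0\ge\frac1{\tau\,\smin^2(A)} .
\end{equation}
Let $x^{(N)}$ be the iterate of Algorithm \ref{alg} after $N$ cycles, that is, after $2NL\lceil5\tau\rceil$ iterations. Then
\[
\E\|A(x^{(N)}-x^*)\|^2\le2\bigl(1+\alpha_0\tau\|A\|^2\bigr)\Bigl(1-\frac1{160}\Bigr)^N\|Ax^*\|^2 .
\]
\end{theorem}

Take $\tau=8K$ and the least $L$ allowed by \eqref{eq:params}. The choices $\alpha_0=\tau/\|W\|$ and $\alpha_0=1/(\tau\|W\|)$ make the prefactor at most $2(1+\tau^2)$ and $4$, respectively. They give an $\varepsilon$-accurate point after
\begin{equation}\label{eq:complexity}
O\Bigl(K\log\Bigl(2+\frac{K_0}{K}\Bigr)\log\frac{2K}\varepsilon\Bigr)\qquad\text{and}\qquad O\Bigl(K\log(2K_0)\log\frac2\varepsilon\Bigr)
\end{equation}
iterations. The usual accelerated bounds are linear in $K_0$, which here appears only inside a logarithm. The first count is never larger than $O(\max\{p_{\min}^{-1},K_0\}\log(2K/\varepsilon))$.

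\begin{corollary}\label{cor:main}
With suitable parameters, Algorithm \ref{alg} finds an $\varepsilon$-accurate point at the following costs.
\begin{itemize}
\item[(i)] \textup{(Single rows.)} Let $\chi\ge\max\{1,\chi_A\}$, and draw one row uniformly per iteration. Then $O(m\chi\log(2\rho)\log(2m\chi/\varepsilon))$ iterations suffice. The parameters depend only on $\chi$ and the row norms.
\item[(ii)] \textup{(Matrix-free weighted least squares.)} Let $A=DB$, where $D$ is any positive diagonal matrix with condition number $\rho$, and let $K=\|B\|\,\|A^\dagger D\|$. With $\cI=[m]$ the method is deterministic, and $O(K\log(2K\rho)\log(2/\varepsilon))$ products with $B$ and $B^\top$ suffice.
\item[(iii)] \textup{(Blocks.)} Let $\Db=\diag\bigl((A_1A_1^\top)^{1/2},\dots,(A_MA_M^\top)^{1/2}\bigr)$ and $1\le\chi\le\kappa$. Suppose that
\begin{equation}\label{eq:class}
\smin(A)\ge1,\qquad \|\Db\|\le\kappa,\qquad \|A^\dagger\Db\|\le\chi .
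\end{equation}
If one block is drawn uniformly per iteration, then $O(M\chi\log(2\kappa/\chi)\log(2M\chi/\varepsilon))$ iterations suffice.
\end{itemize}
\end{corollary}

\begin{remark}
For one uniformly drawn row, the bound of \cite{XQH} for their accelerated method is of order $m^{3/2}\|A^\dagger\|\,\|D\|$ iterations per digit. Corollary \ref{cor:main}(i) needs $O(m\chi\log(2\rho))$.
\end{remark}

\begin{remark}\label{rem:euclid}
An $\varepsilon$-accurate point satisfies $\E\|x-x^*\|^2\le\varepsilon\|A\|^2\|A^\dagger\|^2\|x^*\|^2$, and $\|A\|\,\|A^\dagger\|\le\sqrt m\,\rho\chi_A$. So (i) also holds for the relative Euclidean error, with $\log(2m\chi\rho/\varepsilon)$ as its last factor.
\end{remark}

\begin{remark}
In (i), the value of $\chi$ need not be known. For $k=1,2,\dots$, run each of the guesses $\chi=2,4,\dots,2^k$ for as many cycles as fit in $2^km$ iterations, and keep the point with the smallest residual norm found so far. Since $\|Ax-b\|^2=\|A(x-x^*)\|^2+\|r^*\|^2$, this point is at least as accurate as the one obtained from a correct guess. The cost grows by a factor logarithmic in the iteration count.
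\end{remark}

\subsection{Why the sweep works}\label{sec:why}
Define
\begin{equation}\label{eq:HG}
H=A^\top A\big|_{\Range(A^\top)},\qquad G=W^{1/2}(I-AA^\dagger)W^{1/2},\qquad s=\frac1{\alpha\tau},\qquad u=\frac\tau\alpha .
\end{equation}
Measure the errors of a state $(x,r)$ by $d=x-x^*$ and $y=W^{1/2}(r-r^*)$. In a suitable norm, and up to a relative perturbation of order $\|A^\dagger W^{1/2}\|/\tau$, an exactly solved stage acts as the pair of filters
\[
d\mapsto s(H+sI)^{-1}d,\qquad y\mapsto G(G+uI)^{-1}y .
\]
The operators $H$ and $G$ do not depend on $\alpha$, so the filters of different stages commute. Small stepsizes remove the error in the table, and large stepsizes remove the error in the iterate.

The difficulty is that the norm changes with $\alpha$, so the perturbations might be amplified by a constant factor in each stage. We exclude this with the potential
\begin{equation}\label{eq:Phi}
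\Phi_\alpha(x,r)=\langle d,\,sH(H+sI)^{-1}d\rangle+\langle y,\,(G+uI)^{-1}y\rangle .
\end{equation}
A stage lowers it by more than the subsequent doubling or halving of $\alpha$ can raise it. Over one cycle, the surplus is a fixed fraction of the potential.

\section{Lower bounds}\label{sec:lower}

\subsection{Products with the unweighted matrix}\label{sec:matvec}
We use the following result \cite{DEM,Shamir}. A randomized algorithm that solves square systems $Cz=v$ of unrestricted dimension and condition number at most $K$ to relative error $\eta$ needs $\Omega(K\log(1/\eta))$ products with $C$ and $C^\top$ in the worst case.

Given such a system with $\|C\|=\|v\|=1$, put
\[
B=\begin{pmatrix}C&-v\\0&1\end{pmatrix},\qquad D=\begin{pmatrix}\rho I&0\\0&1\end{pmatrix},\qquad A=DB,\qquad b=\begin{pmatrix}0\\1\end{pmatrix}.
\]
Then $\|B\|\,\|A^\dagger D\|=\|B\|\,\|B^{-1}\|\le4K$ and $\|Ax^*\|=1$. If $x=(z,t)$ satisfies $\|A(x-x^*)\|\le1/2$, then $t\ge1/2$ and $\|C(z/t)-v\|\le1/\rho$. For $\rho\ge K^2$, both the relative residual and the relative error of $z/t$ are at most $\rho^{-1/2}$. Hence $\Omega(K\log\rho)$ products are needed already at a fixed small $\varepsilon$, which matches Corollary \ref{cor:main}(ii).

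\subsection{Exact block solves}
The preceding argument does not explain why the two logarithms are multiplied. We now show that the product is unavoidable for all algorithms built from regularized block projections.

Let $f_j(x)=\frac12\|A_jx-b_j\|^2$. A \emph{query} is a triple $(j,v,\gamma)$ with $j\in[M]$, $v\in\R^n$ and $\gamma>0$. Its two \emph{answers} are
\[
\nabla f_j(v)\qquad\text{and}\qquad \prox_{\gamma f_j}(v)=(I+\gamma A_j^\top A_j)^{-1}(v+\gamma A_j^\top b_j).
\]
An algorithm may choose its queries adaptively and at random, and it has unlimited memory.

The method of Corollary \ref{cor:main}(iii) fits this model if it stores $A_j^\top r_j$ and $A_j^\top\hat r_j$ in place of $r_j$ and $\hat r_j$. It makes $M$ initial queries and one query per iteration. Indeed, the definition of $h_j$ gives
\[
A_j^\top(r_j+h_j)=\frac{v-\prox_{\gamma f_j}(v)}\gamma,\qquad \gamma=\alpha M\Bigl(1+\frac M\tau\Bigr),\quad v=\tilde x+\alpha MA_j^\top\Bigl(r_j+\frac M\tau\hat r_j\Bigr).
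\]

\begin{theorem}\label{thm:lower}
Let $M$ be even, let $12\le\chi\le\kappa$, and put $R=\lfloor\log\kappa/\log\chi\rfloor$. For every randomized algorithm that makes at most $q$ queries, there is a system with $M$ blocks, full column rank and $Ax^*\ne0$ that satisfies \eqref{eq:class} and on which the output $x$ obeys
\[
\E\|A(x-x^*)\|^2\ge\frac1{16}\exp\Bigl(-\frac{248\,q}{M\chi R}\Bigr)\|Ax^*\|^2 .
\]
The dimension of the system depends on $q$.
\end{theorem}

\begin{remark}
For $\varepsilon\le(M\chi)^{-2}$, the worst-case number of queries on the class \eqref{eq:class} therefore lies between constant multiples of
\[
M\chi\,\frac{\log\kappa}{\log\chi}\,\log\frac1\varepsilon\qquad\text{and}\qquad M\chi\,\log\frac{2\kappa}\chi\,\log\frac1\varepsilon .
\]
These agree up to a constant when $\chi$ or $\kappa/\chi$ is bounded, and up to $O(\log\chi)$ in general. The hardness is caused by inconsistency: with the same matrices, any consistent system is solved by $M/2$ exact block projections.
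\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

Sweeping the stepsize of a residual-tracking Kaczmarz method reduces the dependence on the row weights to a logarithm, while the method keeps row access, linear storage and the limit $A^\dagger b$. By Proposition \ref{prop:chi}(ii), one bound on $\|A^\dagger D\|$ serves for all weights, and thus for all the weighted problems that a barrier method generates from a fixed constraint matrix.

Several questions remain. We have not closed the gap of $\log\chi$ in the block model. For single rows or products with $B$, we do not know whether the two logarithms must be multiplied, or whether the extra $\log\rho$ in Remark \ref{rem:euclid} is needed. Our constants are not optimized, and we report no numerical experiments. Finally, rounding errors matter both for widely spread weights \cite{BV} and for Kaczmarz methods \cite{DENX}, so a floating-point analysis is needed before practical conclusions are drawn.

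\section{Appendix. Proof of the main results}

\subsection{Proof of Proposition \ref{prop:chi}}

(i) For $x\in\Range(A^\top)=\Range(B^\top)$ we have $x=A^\dagger DBx$, which gives the first inequality. The other two follow from submultiplicativity and $A^\dagger=(A^\dagger D)D^{-1}$. If $\rho=1$, then $A^\dagger D=B^\dagger$. The same holds if $A$ has full row rank, because both matrices then map $v$ to the minimum-norm solution of $Bx=v$.

(ii) After restricting to the row space, we may assume that $B$ has full column rank. By Cramer's rule and the Cauchy--Binet formula, $A^\dagger Dv=(B^\top D^2B)^{-1}B^\top D^2v$ is the average of the vectors $B_J^{-1}v_J$ with weights proportional to $\det(B_J)^2\prod_{i\in J}d_i^2$; see \cite{Forsgren}. The bound follows.

(iii) Write $A^\dagger D=(X\ \ Y)$, where $X$ has $k$ columns. Since $\|Ax\|\ge d_l\|B_{[l]}x\|$, we have $\|Y\|\le d_{k+1}\|A^\dagger\|\le\lambda$. Multiplying the identity $XB_{[k]}+YB_{[m]\setminus[k]}=I$ by the right inverse $B_{[k]}^\dagger$ gives $\|X\|\le(1+\lambda\|B\|)/\smin(B_{[k]})$. \qed

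\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}}

We assume \eqref{eq:params} and use the notation of Section \ref{sec:why}. In the first three lemmas we fix a stage with stepsize $\alpha$ and condition on its initial state $(\hat x,\hat r)$. Its final state is $(x',r')$.

Let $(x^\circ,r^\circ)$ be the solution of
\begin{equation}\label{eq:stage}
s(x^\circ-\hat x)+A^\top r^\circ=0,\qquad r^\circ+u^{-1}W(r^\circ-\hat r)=Ax^\circ-b .
\end{equation}
It exists and is unique, because the matrix of this system has a positive definite symmetric part. The first equation shows that $x^\circ\in\Range(A^\top)$.

To a state $(x,r)$ with errors $d$ and $y$ we attach the scaled error
\[
z=(\sqrt s\,d,\ y/\sqrt u)\in\Range(A^\top)\times\R^m .
\]
The scaled errors of the three states above are $\hat z$, $z'$ and $z^\circ$.

\begin{lemma}\label{lem:inner}
We have $\E\|z'-z^\circ\|^2\le\frac1{64}\|\hat z-z^\circ\|^2$.
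\end{lemma}

\begin{proof}
Consider one iteration from a state $(x,r)$, and mark the updated quantities by $+$. Define $h_j$ by the formula in Algorithm \ref{alg} for all $j$, whether sampled or not. Let $P=\diag(p_1I,\dots,p_MI)$, which commutes with $W$, and put
\[
\delta=x-x^\circ,\qquad\tilde\delta=\tilde x-x^\circ,\qquad\eta=r-r^\circ,\qquad\tilde\eta=\eta+h .
\]
Since $\alpha s=1/\tau$ and $1/u=\alpha/\tau$, subtracting \eqref{eq:stage} from the definitions of $\tilde x$ and $h$ gives
\begin{equation}\label{eq:err}
\tilde\delta+\alpha A^\top\eta=(1-\tau^{-1})\delta,\qquad A\tilde\delta=\tilde\eta+\frac\alpha\tau W\tilde\eta+\alpha PWh .
\end{equation}
Squaring the first equation yields $\|\tilde\delta\|^2+2\alpha\langle\eta,A\tilde\delta\rangle\le(1-\tau^{-1})\|\delta\|^2$. By \eqref{eq:eso},
\[
\E\|\delta^+\|^2\le\|\tilde\delta\|^2-2\alpha\langle h,A\tilde\delta\rangle+\alpha^2\|h\|_{PW}^2\le(1-\tau^{-1})\|\delta\|^2-2\alpha\langle\tilde\eta,A\tilde\delta\rangle+\alpha^2\|h\|_{PW}^2 .
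\]
The second equation in \eqref{eq:err} gives
\[
2\langle\tilde\eta,A\tilde\delta\rangle\ge\frac{2\alpha}\tau\|\tilde\eta\|_W^2+\alpha\bigl(\|\tilde\eta\|_{PW}^2-\|\eta\|_{PW}^2+\|h\|_{PW}^2\bigr).
\]
Put $\widetilde W=\alpha(I+2\tau^{-1}P^{-1})W$. Block $j$ of $\eta^+$ equals $\tilde\eta_j$ with probability $p_j$ and $\eta_j$ otherwise. Hence
\[
\E\|\eta^+\|_{\widetilde W}^2-\|\eta\|_{\widetilde W}^2=\alpha\bigl(\|\tilde\eta\|_{PW}^2-\|\eta\|_{PW}^2\bigr)+\frac{2\alpha}\tau\bigl(\|\tilde\eta\|_W^2-\|\eta\|_W^2\bigr).
\]
Let $V=\alpha^{-1}\|\delta\|^2+\|\eta\|_{\widetilde W}^2$. The last three displays combine to give
\[
\E V^+\le V-\frac1\tau\bigl(\alpha^{-1}\|\delta\|^2+2\alpha\|\eta\|_W^2\bigr).
\]
Since $\tau p_{\min}\ge2$, we have $\alpha W\preceq\widetilde W\preceq2\alpha W$. Therefore $\E V^+\le(1-\tau^{-1})V$ and
\[
\tau\|z-z^\circ\|^2\le V\le2\tau\|z-z^\circ\|^2 .
\]
A stage has at least $5\tau$ iterations, and $2e^{-5}<1/64$.
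\end{proof}

Define
\[
\Lambda=\diag(sH^{-1},\,G/u),\qquad F=(I+\Lambda)^{-1}=\diag\bigl(H(H+sI)^{-1},\ u(G+uI)^{-1}\bigr).
\]
Then $0\prec F\preceq I$, and the potential \eqref{eq:Phi} is $\Phi_\alpha(x,r)=\langle z,Fz\rangle$. We also put
\[
\Gamma_\alpha(x,r)=\|Fz\|^2=s\|H(H+sI)^{-1}d\|^2+u\|(G+uI)^{-1}y\|^2 .
\]
The next lemma is the only place where $\|A^\dagger W^{1/2}\|$ is used.

\begin{lemma}\label{lem:decouple}
Let $v=F\hat z$. Then $z'=\hat z-v+\xi$, where $\E\|\xi\|^2\le(2/7)^2\|v\|^2$.
\end{lemma}

\begin{proof}
Put $S=W^{1/2}$, $w_1=\hat x-x^\circ$ and $w_2=S(\hat r-r^\circ)$. Since $A^\top r^*=0$ and $r^*=Ax^*-b$, the system \eqref{eq:stage} reads
\[
A^\top(r^\circ-r^*)=sw_1,\qquad r^\circ-r^*=A(x^\circ-x^*)+u^{-1}Sw_2 .
\]
Apply $A^\dagger=H^{-1}A^\top$ to the second equation, and then substitute the result back into it. This gives
\[
x^\circ-x^*=sH^{-1}w_1-u^{-1}A^\dagger Sw_2,\qquad S(r^\circ-r^*)=s(A^\dagger S)^\top w_1+u^{-1}Gw_2 .
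\]
Let $w=\hat z-z^\circ=(\sqrt s\,w_1,\ w_2/\sqrt u)$. As $\sqrt{s/u}=1/\tau$, these identities say that
\[
z^\circ=(\Lambda+C)w,\qquad C=\frac1\tau\begin{pmatrix}0&-A^\dagger S\\(A^\dagger S)^\top&0\end{pmatrix},\qquad\|C\|\le\frac K\tau\le\frac18 .
\]
Thus $\hat z=(I+\Lambda+C)w$ and $v=w+FCw$. It follows that $\|v-w\|\le\|w\|/8$ and $\|w\|\le\frac87\|v\|$.

Finally, $\xi=(v-w)+(z'-z^\circ)$. By Lemma \ref{lem:inner} and Minkowski's inequality, $(\E\|\xi\|^2)^{1/2}\le\|w\|/4\le\frac27\|v\|$.
\end{proof}

\begin{lemma}\label{lem:descent}
If $\alpha'\in\{\alpha/2,2\alpha\}$, then $\E\,\Phi_{\alpha'}(x',r')\le\Phi_\alpha(\hat x,\hat r)-\frac13\Gamma_\alpha(\hat x,\hat r)$.
\end{lemma}

\begin{proof}
For $\lambda\ge0$,
\begin{equation}\label{eq:scalar}
\frac{2s\lambda}{\lambda+2s}-\frac{s\lambda}{\lambda+s}\le\frac{s\lambda^2}{(\lambda+s)^2},\qquad\frac1{\lambda+u/2}-\frac1{\lambda+u}\le\frac u{(\lambda+u)^2}.
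\end{equation}
Halving $\alpha$ doubles $s$ and $u$. The second term of \eqref{eq:Phi} then does not increase, and the first is controlled by the first inequality in \eqref{eq:scalar}. When $\alpha$ is doubled, the first term does not increase, and the second is controlled by the second inequality. In both cases $\Phi_{\alpha'}\le\Phi_\alpha+\Gamma_\alpha$ at every state.

With $v$ and $\xi$ as in Lemma \ref{lem:decouple},
\begin{align*}
\Phi_\alpha(x',r')-\Phi_\alpha(\hat x,\hat r)&=2\langle v,\xi-v\rangle+\|\xi-v\|_F^2,\\
\Gamma_\alpha(x',r')&=\|(I-F)v+F\xi\|^2\le\|v\|_{I-F}^2+\|\xi\|_F^2 .
\end{align*}
In this proof the subscripts $F$ and $I-F$ denote weighted norms. The last inequality follows from convexity of the square in an eigenbasis of $F$. The sum of the two right-hand sides is
\[
-\|v\|^2+2\langle v,(I-F)\xi\rangle+2\|\xi\|_F^2\le-\|v\|^2+\tfrac12\|v\|_{I-F}^2+2\|\xi\|_{I-F}^2+2\|\xi\|_F^2\le-\tfrac12\|v\|^2+2\|\xi\|^2 .
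\]
Its expectation is at most $-(\frac12-\frac8{49})\|v\|^2\le-\frac13\|v\|^2$, and $\|v\|^2=\Gamma_\alpha(\hat x,\hat r)$.
\end{proof}

Now fix a cycle. For $0\le k<2L$, let $\Phi_k$ and $\Gamma_k$ be the unconditional expectations of $\Phi_\alpha$ and $\Gamma_\alpha$ at the start of stage $k$, where $\alpha$ is the stepsize of that stage. Let $\Phi_{2L}$ be the corresponding value at the start of the next cycle.

\begin{lemma}\label{lem:observe}
We have $\Phi_0\le53\sum_{k=0}^L\Gamma_k$.
\end{lemma}

\begin{proof}
Let $d^k,y^k$ be the errors at the start of stage $k$, and let $s_k,u_k$ be its parameters. For $k\le L$ we have $s_k=2^{-k}s_0$. By \eqref{eq:params}, $G\preceq\|W\|I\preceq u_0I$ and $H\succeq s_LI$.

For $0\le\lambda\le u_0$ we have $(\lambda+u_0)^{-1}\le2u_0(\lambda+u_0)^{-2}$. So the term of $\Phi_0$ that contains $y^0$ is at most $2\Gamma_0$.

For the other term, put $\psi_k(\lambda)=s_k\lambda^2/(\lambda+s_k)^2$. If $\lambda\ge s_L$, then $s_L\lambda/(\lambda+s_L)\le2\psi_L(\lambda)$. Telescoping the first inequality of \eqref{eq:scalar} therefore gives
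\[
\frac{s_0\lambda}{\lambda+s_0}\le3\sum_{k=1}^L\psi_k(\lambda)\qquad(\lambda\ge s_L).
\]
Hence this term of $\Phi_0$ is at most $3\sum_{k=1}^Lt_k^2$, where $t_k=(\E\langle d^0,\psi_k(H)d^0\rangle)^{1/2}$.

Lemma \ref{lem:decouple} implies $(s_i\,\E\|d^{i+1}-d^i\|^2)^{1/2}\le\frac97\sqrt{\Gamma_i}$. Write $d^0=d^k-\sum_{i<k}(d^{i+1}-d^i)$. Using $\E\langle d^k,\psi_k(H)d^k\rangle\le\Gamma_k$, the bound $\psi_k\le s_k$ and Minkowski's inequality, we get
\[
t_k\le\sqrt{\Gamma_k}+\frac97\sum_{i<k}2^{-(k-i)/2}\sqrt{\Gamma_i}.
\]
The right-hand side is a convolution with a kernel of $\ell^1$ norm at most $1+\frac97(\sqrt2+1)<\sqrt{17}$. Young's inequality gives $\sum_kt_k^2\le17\sum_{k=0}^L\Gamma_k$. The lemma follows, since $3\cdot17+2=53$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consecutive stepsizes differ by a factor of two, also across cycles. Summing Lemma \ref{lem:descent} over a cycle and applying Lemma \ref{lem:observe}, we obtain
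\[
\Phi_{2L}\le\Phi_0-\frac13\sum_{k=0}^{2L-1}\Gamma_k\le\Bigl(1-\frac1{160}\Bigr)\Phi_0 .
\]
At the initial state $d=-x^*$ and $y=-W^{1/2}Ax^*$. Hence
\[
\Phi_{\alpha_0}(0,-b)\le\|Ax^*\|^2+\frac{\|W\|}{u_0}\|Ax^*\|^2\le2\|Ax^*\|^2 .
\]
At every state, the first term of \eqref{eq:Phi} shows that $\|Ad\|^2\le(1+\|A\|^2/s_0)\,\Phi_{\alpha_0}$. Since $1/s_0=\alpha_0\tau$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
(i) Here $W=m^2D^2$ and $K\le m\chi$. Take $\tau=8m\chi$, $\alpha_0=\tau/\|W\|$ and $L=1+\lceil2\log_2\rho\rceil$. By Proposition \ref{prop:chi}(i), $2^L\alpha_0\tau\ge\rho^2\chi^2/\|D\|^2\ge\|A^\dagger\|^2$, so \eqref{eq:params} holds. The prefactor in Theorem \ref{thm:main} is at most $2(1+\tau^2)$, and $O(\log(2m\chi/\varepsilon))$ cycles suffice.

(ii) Take $W=\|B\|^2D^2$. By Proposition \ref{prop:chi}(i), the number $K$ in the statement is at least $1$, so it agrees with \eqref{eq:K}, and $K_0\le K\rho$. Use the second bound in \eqref{eq:complexity}. Each iteration makes one product with $B$ and one with $B^\top$.

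(iii) Here $W=M^2\Db^2$. Take $\tau=8M\chi$, $\alpha_0=\tau/(M\kappa)^2$ and $L=1+\lceil2\log_2(\kappa/\chi)\rceil$. Then $2^L\alpha_0\tau\ge1$, so \eqref{eq:params} holds, and we conclude as in (i).
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

The hard system is a direct sum of planar problems at $R$ different scales. At each scale the error is a rational function of a parameter $\zeta$. A query adds poles to these functions, but the poles are useful at only a bounded number of scales.

Throughout, $c=\chi/2\ge6$ and $\Sigma=\{1,c^2,\dots,c^{2(R-1)}\}$. For $\sigma\in\Sigma$, $\zeta\in[-R,R]$ and $\omega>0$, the planar problem has the two blocks
\begin{equation}\label{eq:planar}
A_1=\sqrt\sigma\begin{pmatrix}c&c\zeta\\0&1\end{pmatrix},\quad b_1=0,\qquad A_2=\sqrt\sigma\begin{pmatrix}c&0\\0&1\end{pmatrix},\quad b_2=\begin{pmatrix}0\\\omega\end{pmatrix}.
\end{equation}
We write $H_j=A_j^\top A_j$, $H=H_1+H_2$ and $\Delta(\zeta)=c^2\zeta^2+4$.

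\begin{lemma}\label{lem:planar}
The problem \eqref{eq:planar} has full column rank and satisfies \eqref{eq:class}. Moreover, $\|Ax^*\|^2=2\omega^2/\Delta(\zeta)$, and every $x=(x_1,x_2)$ satisfies
\[
\|A(x-x^*)\|^2\ge\Bigl(1-\frac{\sqrt\sigma\,\Delta(\zeta)\,x_2}{2\omega}\Bigr)^2\|Ax^*\|^2 .
\]
\end{lemma}

\begin{proof}
Direct computation gives
\[
H^{-1}=\frac1{\sigma c^2\Delta}\begin{pmatrix}c^2\zeta^2+2&-c^2\zeta\\-c^2\zeta&2c^2\end{pmatrix},\qquad H^{-1}H_2=I-H^{-1}H_1=\frac1\Delta\begin{pmatrix}c^2\zeta^2+2&-\zeta\\-c^2\zeta&2\end{pmatrix}.
\]
First, $\|H^{-1}\|\le\operatorname{Tr}H^{-1}\le c^{-2}+\frac12\le1$. Second, $\|H_j\|\le\operatorname{Tr}H_j\le3R^2c^{2R}\le(2c)^{2R}\le\kappa^2$. Third, the diagonal entries of $H^{-1}H_j$ lie in $[0,1]$, and the other entries have modulus at most $c/4$. Hence
\[
\|A^\dagger\Db\|^2=\|H^{-1}(H_1^2+H_2^2)H^{-1}\|\le2(1+c/4)^2\le\chi^2 .
\]
This proves \eqref{eq:class}.

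Next, $A^\top b=(0,\omega\sqrt\sigma)^\top$. So $x_2^*=2\omega/(\sqrt\sigma\Delta)$ and $\|Ax^*\|^2=\omega\sqrt\sigma\,x_2^*=2\omega^2/\Delta$. The last claim follows by applying the Cauchy--Schwarz inequality to
\[
\langle A(x^*-x),Ax^*\rangle=\omega\sqrt\sigma\,(x_2^*-x_2)=(1-x_2/x_2^*)\|Ax^*\|^2 .\qedhere
\]
\end{proof}

We need an inequality of Bernstein--Walsh type at the zero $\zeta_0=2\mathrm i/c$ of $\Delta$. The map $\zeta(z)=\frac{\mathrm iR}2(z^{-1}-z)$ sends the open unit disc conformally onto the complement of $[-R,R]$ in the Riemann sphere. It sends the unit circle onto $[-R,R]$, and the points $\pm e^{-\theta}$ to $\pm\mathrm iR\sinh\theta$. Let $z_0=e^{-\theta_0}$ be the preimage of $\zeta_0$, and let $\mu$ be the image under $\zeta(\cdot)$ of the Poisson measure of the circle at $z_0$. This is a probability measure with support $[-R,R]$.

Let $\mathcal R_q$ be the set of functions
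\begin{equation}\label{eq:rational}
E(\zeta)=\frac{Q(\zeta)}{\prod_{k=1}^{p}(\zeta^2+\beta_k^2)},\qquad 0\le p\le q,\quad\beta_k\ge1,
\end{equation}
where $Q$ is a real polynomial of degree at most $4p+2$.

\begin{lemma}\label{lem:rational}
\textup{(a)} If $E$ has the form \eqref{eq:rational} and $E(\zeta_0)=1$, then
\[
\int\log|E|\,d\mu\ge-\frac1c\Bigl[4+\sum_{k=1}^p\Bigl(\frac6{\beta_k}+\frac{10}R\Bigr)\Bigr].
\]
\textup{(b)} There is a finitely supported probability measure $\nu$ on $[-R,R]$ such that $\int E^2d\nu\ge\frac12\int E^2d\mu$ for all $E\in\mathcal R_q$.
\end{lemma}

\begin{proof}
(a) Define $\theta_k>\theta_0$ by $R\sinh\theta_k=\beta_k$, and put $z_k=e^{-\theta_k}$. The pole of $E$ at infinity has order at most $2p+2$. Therefore
\[
f(z)=E(\zeta(z))\,z^{2p+2}\prod_{k=1}^p\frac{z^2-z_k^2}{1-z_k^2z^2}
\]
is holomorphic near the closed disc, and $|f|=|E\circ\zeta|$ on the circle. Since $\log|f|$ is subharmonic,
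\[
\int\log|E|\,d\mu\ge\log|f(z_0)|=-(2p+2)\theta_0-\sum_{k=1}^p\log\frac{\sinh(\theta_k+\theta_0)}{\sinh(\theta_k-\theta_0)} .
\]
The $k$th quotient equals $(1+t_k)/(1-t_k)$ with $t_k=\tanh\theta_0\coth\theta_k$. We have $\tanh\theta_0\le\theta_0\le2/(cR)$ and $\coth\theta_k=(1+R^2/\beta_k^2)^{1/2}$. Thus
\[
t_k\le\frac2c\Bigl(\frac1{R^2}+\frac1{\beta_k^2}\Bigr)^{1/2}\le\min\Bigl\{\frac12,\ \frac2c\Bigl(\frac1R+\frac1{\beta_k}\Bigr)\Bigr\}.
\]
It remains to use $\log\frac{1+t}{1-t}\le3t$ for $0\le t\le\frac12$.

(b) Every element of $\mathcal R_q$ is a multiple of a function $Q(\zeta)/\prod_{k=1}^q(1+\lambda_k\zeta^2)$, where $\lambda_k\in[0,1]$, $\deg Q\le4q+2$, and the coefficient vector of $Q$ has unit length. These functions form a compact subset of $C[-R,R]$ that does not contain zero. On this set $\int E^2d\mu$ has a positive minimum, and the functions $E^2$ are uniformly equicontinuous. So we may divide $[-R,R]$ into sufficiently short intervals and move the $\mu$-mass of each interval to one of its points.
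\end{proof}

Let $\nu$ have atoms $\zeta_1,\zeta_2,\dots$ with masses $\nu_i>0$. The \emph{base system} is the direct sum of planar problems indexed by triples $(\pi,\sigma,i)$, where $\pi\in[M/2]$ and $\sigma\in\Sigma$. The problem $(\pi,\sigma,i)$ has parameters $\sigma$, $\zeta_i$ and $\omega_i$, where
\[
\frac{2\omega_i^2}{\Delta(\zeta_i)}=\frac{2\nu_i}{MR}.
\]
Its first block is placed in block $2\pi-1$ of the base system, and its second in block $2\pi$. The conditions \eqref{eq:class} pass to this direct sum, and $\|Ax^*\|=1$.

Call a sequence of queries followed by an output \emph{linear} if each query point, and the output, lies in the span of the earlier answers. The block indices, the parameters $\gamma$ and the coefficients are arbitrary.

\begin{lemma}\label{lem:span}
On the base system, the output $x$ of any linear sequence of at most $q$ queries satisfies $\|A(x-x^*)\|^2\ge\frac18\exp(-248q/(M\chi R))$.
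\end{lemma}

\begin{proof}
Fix $\pi$ and $\sigma$. For the planar problem,
\[
\det(I+\gamma H_1)=\gamma\sigma c^2\bigl(\zeta^2+\beta(\gamma\sigma)^2\bigr),\qquad\beta(t)=\Bigl(1+\frac1{c^2}+t+\frac1{c^2t}\Bigr)^{1/2}.
\]
Suppose that block $2\pi-1$ has so far been queried $p$ times, with parameters $\gamma_1,\dots,\gamma_p$. We claim that every vector in the span of the answers has $(\pi,\sigma,i)$-component $\omega_iX(\zeta_i)$, where $X$ does not depend on $i$ and $X(\zeta)\prod_{k\le p}(\zeta^2+\beta(\gamma_k\sigma)^2)$ is a vector of real polynomials of degree at most $4p$.

The claim follows by induction. A query to a block outside $\{2\pi-1,2\pi\}$ maps $X$ to $0$ and to $X$. A query to block $2\pi$ applies affine maps that do not depend on $\zeta$. A query to block $2\pi-1$ produces $H_1X$ and $(I+\gamma H_1)^{-1}X$. The entries of $H_1$ and of the adjugate of $I+\gamma H_1$ have degree at most two. After passing to the new common denominator, all numerator degrees therefore increase by at most four.

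For the output, put $E_{\pi,\sigma}=1-\frac12\sqrt\sigma\,\Delta X_2$. This function has the form \eqref{eq:rational}, and $E_{\pi,\sigma}(\zeta_0)=1$ because $\Delta(\zeta_0)=0$ and $\zeta_0$ is not a pole of $X$. Write $\operatorname{avg}$ for the average over the $MR/2$ pairs $(\pi,\sigma)$. By Lemma \ref{lem:planar}, Lemma \ref{lem:rational}(b) and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\|A(x-x^*)\|^2\ge\operatorname{avg}\int E_{\pi,\sigma}^2\,d\nu\ge\frac12\exp\Bigl(2\operatorname{avg}\int\log|E_{\pi,\sigma}|\,d\mu\Bigr).
\end{equation}

Now fix $\gamma>0$. The numbers $t=\sqrt{\gamma\sigma}$, for $\sigma\in\Sigma$, form a geometric progression with ratio $c$, and $1/\beta(\gamma\sigma)\le\min\{1,1/t,ct\}$. The terms with $t\ge1$ sum to at most $c/(c-1)\le6/5$, and so do those with $t\le1/c$. At most one term lies in between. Hence
\[
\sum_{\sigma\in\Sigma}\Bigl(\frac6{\beta(\gamma\sigma)}+\frac{10}R\Bigr)\le6\cdot\frac{17}5+10\le31 .
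\]
Each query concerns only one value of $\pi$. So Lemma \ref{lem:rational}(a) gives
\[
\operatorname{avg}\int\log|E_{\pi,\sigma}|\,d\mu\ge-\frac4c-\frac{62q}{cMR}\ge-\frac23-\frac{124q}{M\chi R}.
\]
Insert this in \eqref{eq:jensen} and use $e^{-4/3}\ge1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $(A,b)$ be the base system, with $n_0$ unknowns and solution $x^*$. Put $N=2n_0(q+1)$, and let $e_1$ be the first unit vector of $\R^N$. On the space $\R^{n_0\times N}$ with the Frobenius norm, define
\[
\varphi_j(X)=\tfrac12\|A_jX-b_je_1^\top\|_F^2 .
\]
The matrix of this problem is a direct sum of $N$ copies of $A$, and its solution is $x^*e_1^\top$. Let $U:\R^{n_0N}\to\R^{n_0\times N}$ be a Haar-distributed linear isometry, and run the algorithm on the functions $\varphi_j\circ U$. For every $U$, this system has full column rank and satisfies \eqref{eq:class}, and its solution has energy norm one.

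Condition on the random seed of the algorithm. We may assume that it makes exactly $q$ queries. Let $v_1,\dots,v_q$ be the query points, let $v_{q+1}$ be the output, and put $V_k=Uv_k$. The answers to query $k$ are the preimages under $U$ of $\nabla\varphi_j(V_k)$ and $\prox_{\gamma\varphi_j}(V_k)$.

We reveal $U$ gradually. For each query we first reveal the image of $v_k$, and then the preimages of the two answers. Every vector whose image or preimage is revealed is determined by what was revealed before. Let $\mathcal K_k$ be the span of the query points and answers that precede $v_k$. By the invariance of Haar measure, given the past, the restriction of $U$ to $\mathcal K_k^\perp$ is a uniformly random isometry onto $(U\mathcal K_k)^\perp$. The component of $V_k$ orthogonal to $U\mathcal K_k$, if nonzero, thus has a uniformly random direction. We may generate this direction by projecting a fresh standard Gaussian matrix $Z_k$ onto $(U\mathcal K_k)^\perp$. This yields independent standard Gaussian matrices $Z_1,\dots,Z_{q+1}\in\R^{n_0\times N}$ with
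\begin{equation}\label{eq:coupling}
V_k\in U\mathcal K_k+\R Z_k\qquad(1\le k\le q+1).
\end{equation}

The common kernel of the $Z_k$ is a uniformly random subspace of $\R^N$ of dimension $N/2$. Let $w$ be the orthogonal projection of $e_1$ onto it. Then $\E\|w\|^2=1/2$, and $w\ne0$ almost surely. Define the linear map $T(X)=Xw/\|w\|^2$. It annihilates every $Z_k$, commutes with left multiplication by matrices, and satisfies $T(ye_1^\top)=y$. Hence, for the functions $f_j$ of the base system,
\[
T(\nabla\varphi_j(X))=\nabla f_j(TX),\qquad T(\prox_{\gamma\varphi_j}(X))=\prox_{\gamma f_j}(TX).
\]
By \eqref{eq:coupling} and induction, $TV_1,\dots,TV_{q+1}$ is almost surely a linear sequence for the base system. Lemma \ref{lem:span} applies to each realization, so
\[
\|A(V_{q+1}-x^*e_1^\top)\|_F^2\ge\|w\|^2\,\|A(TV_{q+1}-x^*)\|^2\ge\frac{\|w\|^2}8\exp\Bigl(-\frac{248q}{M\chi R}\Bigr).
\]
Taking expectations, also over the seed, gives the asserted bound on average over $U$. It therefore holds for some fixed $U$.
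\end{proof}

\end{document}
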